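\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{Efficient martingale estimation functions for Dunkl processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct an asymptotically efficient estimator in closed form for the multiplicities of a Dunkl process observed at high frequency. The root system is arbitrary and the jumps may have finite or infinite activity. The estimator comes from a class of exact martingale estimating functions which are built from Dunkl operators and are linear in the parameter. We prove local asymptotic normality, determine the Fisher information and the share of it which is carried by the jumps, and show that the estimator attains the bound without knowledge of the jump activity. Multiplicities below $1/2$ can even be estimated efficiently on a bounded time interval, where the model is locally asymptotically mixed normal.
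\end{abstract}

\maketitle

\section{Introduction}

Martingale estimating functions \cite{BS,KS} replace the score of a discretely observed Markov process when the likelihood is out of reach. One usually has to choose between an explicit estimator and an efficient one. Hufnagel and Woerner \cite{HW} met this conflict for the index of a Bessel process. One eigenfunction gives a formula, whereas optimal weights or a second eigenfunction lower the variance and destroy the formula. One of their applications is the multiplicity of a one-dimensional Dunkl process. Its jumps have infinite activity if the multiplicity is below $1/2$ and finite activity otherwise.

In \cite{HW} and in the thesis \cite{Hu}, the Dunkl process is reduced to a Bessel or Cox Ingersoll Ross process, so the jumps are discarded. For the reduced model, local asymptotic normality (LAN) at a fixed step goes back to \cite{OR}. At high frequency it was proved for large multiplicities in \cite{BKT} and recently for all multiplicities above $1/2$ by Ning \cite{Ni}. Efficient estimators for multiplicities above $9/2$ are given in \cite{CHM}. For Dyson's Brownian motion with many particles, \cite{AMS} also works with a one-dimensional reduction. The general theory of estimating functions for jump diffusions \cite{JaS} needs regular coefficients and finite activity.

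We treat the Dunkl process itself, for every root system. Its transition density involves the Dunkl kernel, which has no closed form in general. There is one multiplicity $k_j>0$ for each orbit of roots, and $|R_j|$ denotes the number of positive roots in that orbit. Following \cite{HW}, we make the process stationary by a space-time transformation. We observe it with step $\Delta\to0$ up to time $T\to\infty$. We show that the model is LAN with a diagonal information matrix, and that the information on $k_j$ is asymptotically as follows.
\[
\begin{array}{c|c|c}
 &\text{Dunkl process}&\text{radial part only}\\ \hline
k_j>\frac12&\dfrac{2k_j+1}{2k_j}\,\dfrac{|R_j|}{2k_j-1}\,T&\dfrac{|R_j|}{2k_j-1}\,T\\[3mm]
k_j=\frac12&|R_j|\,T\log(1/\Delta)&\frac12|R_j|\,T\log(1/\Delta)\\[1mm]
k_j<\frac12&I_j\,T\Delta^{k_j-1/2}&\bar I_j\,T\Delta^{k_j-1/2}
\end{array}
\]
The constants $0<\bar I_j<I_j$ are explicit integrals. Our main result, Theorem \ref{thm:eff}, is that a single estimator attains the bound for the Dunkl process in all three cases. It solves a linear system whose coefficients involve only one-dimensional integrals of classical special functions. Since the estimating function is an exact martingale, no relation between $\Delta$ and $T$ is needed, except for $\log(1/\Delta)=o(T)$ at the critical value. For $k_j<1/2$ the time $T$ may even stay fixed. The information is then proportional to a local time, as for skew Brownian motion \cite{LMT}.

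Two ideas lead to these results. The first is an integration by parts for the transition density in which $k$ appears linearly. Identities of this kind are familiar for explicit or stationary densities \cite{HS,Hy,EF}. Here the density is not explicit, and its differential-difference equation is used instead. The second idea is that the square root of the transition density is almost additive over the roots. This reduces the score to one-dimensional scores.

Section 2 contains the facts on Dunkl processes which we need. In Section 3 we introduce the estimating functions, and in Section 4 we carry out the reduction to dimension one. Section 5 proves LAN and efficiency, and Section 6 deals with a bounded time interval.

\section{Basic results on Dunkl processes and their stationary version}

Let $R\subset\R^d$ be a root system of unit vectors. We write $x_\alpha=\alpha\cdot x$ and $\sigma_\alpha x=x-2x_\alpha\alpha$, and $W$ is the group generated by the $\sigma_\alpha$. The hyperplanes $\alpha^\perp$ are the walls. We split the positive roots according to their orbits, $R_+=R_1\cup\dots\cup R_r$, and sums over $\alpha,\beta$ run over $R_+$. For $k\in(0,\infty)^r$ put $k_\alpha=k_j$ on $R_j$, $\gamma=\sum_\alpha k_\alpha$ and
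\[
w_k(x)=\prod_\alpha|x_\alpha|^{2k_\alpha},\qquad \mu_k(x)=c_k^{-1}e^{-|x|^2/2}w_k(x),
\]
where $c_k$ makes $\mu_k$ a probability density. For all $j,l$ we have the classical identity
\begin{equation}\label{eq:cross}
\sum_{\alpha\in R_j,\ \beta\in R_l,\ \alpha\ne\beta}\frac{\alpha\cdot\beta}{x_\alpha x_\beta}=0 .
\end{equation}
Indeed, multiplying the sum by $\prod_\alpha x_\alpha$ gives an alternating polynomial of degree less than $|R_+|$.

The Dunkl process $Y$ has the generator
\[
\cL_kf(x)=\frac12\nabla^2f(x)+\sum_\alpha k_\alpha\Big(\frac{\partial_\alpha f(x)}{x_\alpha}-\frac{f(x)-f(\sigma_\alpha x)}{2x_\alpha^2}\Big).
\]
We use the following facts from \cite{Op,R1,R2,RV}, see also \cite{CGY}. The operator $\cL_k$ is symmetric in $L^2(w_k)$, and its semigroup solves the heat equation classically for smooth compactly supported data. The process $Y$ is a Feller martingale with Brownian scaling and
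\begin{equation}\label{eq:second}
\E(|Y_t-Y_0|^2\mid Y_0)=(d+2\gamma)t .
\end{equation}
Its transition density at time one is
\[
p_k(u,v)=c_k^{-1}e^{-(|u|^2+|v|^2)/2}E_k(u,v)w_k(v).
\]
The Dunkl kernel $E_k(u,v)$ is analytic in $(k,u,v)$ and symmetric. It satisfies $E_k(tu,v)=E_k(u,tv)$ and
\begin{equation}\label{eq:kernel}
\nabla_vE_k(u,v)+\sum_\alpha k_\alpha\alpha\,\frac{E_k(u,v)-E_k(u,\sigma_\alpha v)}{v_\alpha}=uE_k(u,v).
\end{equation}
Moreover, $E_k(u,\cdot)$ is the Laplace transform of a probability measure on the convex hull of $Wu$.

As in \cite{HW} we pass to
\[
X_t=e^{-t/2}Y_{e^t-1},\qquad X_0\sim\mu_k .
\]
Any other known speed of mean reversion is reduced to this one by scaling. The process $X$ is stationary and reversible with generator $\cL_k-\frac12x\cdot\nabla$. The space $L^2(\mu_k)$ has an orthonormal basis of polynomial eigenfunctions, and those of degree $m$ have eigenvalue $-m/2$ \cite{R1}.

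We observe $X_0,X_\Delta,\dots,X_{n\Delta}$ with $\Delta=\Delta_n\to0$, and put $T=n\Delta$ and
\[
\eps=\sqrt{e^\Delta-1},\qquad U_i=X_{(i-1)\Delta}/\eps,\qquad V_i=e^{\Delta/2}X_{i\Delta}/\eps .
\]
Given the past, $V_i$ has the density $p_k(U_i,\cdot)$. We write $(U,V)=(U_1,V_1)$.

The radial part of $X$ is its representative in a fixed Weyl chamber. It is a stationary multivariate Bessel process. For $u$ off the walls, let $\bar p_k(u,v)=\sum_{\tau\in W}p_k(u,\tau v)$ if $v$ is in the chamber of $u$, and $\bar p_k(u,v)=0$ otherwise. We call this operation folding. Up to a factor free of $k$, the radial likelihood is $\mu_k(X_0)\prod_i\bar p_k(U_i,\bar V_i)$, where $\bar V_i$ is the representative of $V_i$ in the chamber of $U_i$.

The rates are defined by
\[
\rho_j=\begin{cases}\eps^2,&k_j>1/2,\\ \eps^2\log\eps^{-2},&k_j=1/2,\\ \eps^{1+2k_j},&k_j<1/2,\end{cases}
\qquad N_j=n\rho_j,\qquad N=\operatorname{diag}(N_1,\dots,N_r).
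\]
We put $\br u=1+|u|$ and $M=1+|\log\eps|$, and $\|\cdot\|$ is the norm of $L^2(\diff v)$. The positive constants $c,C,\delta$ may change from line to line. Bounds on kernels are uniform for multiplicities in compact sets. Since $\eps U\sim\mu_k$, we have for $\alpha\in R_j$, $\beta\neq\alpha$ and $0\le t<2\min_l k_l$
\begin{equation}\label{eq:mom}
\E\br{U_\alpha}^{-2}\le C\rho_j,\qquad \E|U_\alpha U_\beta|^{-1-t}\le C\eps^{2+2t}.
\end{equation}
In particular $\E(\br{U_\alpha}\br{U_\beta})^{-2}\le C\eps^{2+\delta}$.

Our first lemma is a rough bound on derivatives in $k$. It uses the differential system along rays from \cite{RJ}. The positive expansion in its proof is the reflection chain of \cite{JJLW}.

\begin{lemma}\label{lem:rough}
For every multi-index $m$,
\begin{gather*}
|\partial_k^mp_k(u,v)|\le C_m\Big(\log(2+|u||v|)+\sum_\alpha\big|\log|v_\alpha|\big|\Big)^{|m|}p_k(u,v),\\
\|\partial_k^m\sqrt{p_k}(u,\cdot)\|\le C_m\log^{|m|}(2+|u|).
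\end{gather*}
The same bounds hold for $\bar p_k$.
\end{lemma}

\begin{proof}
Let $\Lambda=2+|u||v|$. By \eqref{eq:kernel}, the functions $\Phi_\tau(t)=t^\gamma E_k(u,t\tau v)$, $\tau\in W$, solve
\[
\Phi_\tau'=(u\cdot\tau v)\Phi_\tau+t^{-1}\sum_\alpha k_\alpha\Phi_{\sigma_\alpha\tau}.
\]
Iterated variation of constants on $[1/\Lambda,1]$ gives
\begin{equation}\label{eq:dyson}
E_k(u,v)=\Lambda^{-\gamma}\sum_\tau\Pi_\tau(k)E_k(u,\tau v/\Lambda),
\end{equation}
where
\[
\Pi_\tau(k)=\sum_{l\ge0}\ \sum_{\sigma_{\alpha_l}\cdots\sigma_{\alpha_1}=\tau}\ \int_{1>t_1>\dots>t_l>1/\Lambda}\exp\Big(\int_{1/\Lambda}^1u\cdot\tau(t)v\diff t\Big)\prod_{i=1}^l\frac{k_{\alpha_i}\diff t_i}{t_i}.
\]
Here $\tau(t)=\sigma_{\alpha_i}\cdots\sigma_{\alpha_1}$ if exactly $i$ of the times exceed $t$.

Let $\Pi=\sum_\tau\Pi_\tau$ and $a=(1-1/\Lambda)\max_\tau u\cdot\tau v$. Clearly $\Pi(k)\le e^a\Lambda^\gamma$. A maximising $\tau$ is a product of at most $|R_+|$ reflections. Keeping only this word, with all times in $[1-1/\Lambda,1]$, we get $\Pi(k)\ge ce^a\Lambda^{-|R_+|}$. Hence $\Pi(2k)\le\Lambda^C\Pi(k)$.

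The terms of $\Pi(k)/\Pi(k)$ define a probability law for the length $l$, and we have just shown that $2^l$ has mean at most $\Lambda^C$. So $l^{|m|}$ has mean at most $C_m\log^{|m|}\Lambda$, and
\[
0\le\partial^m\Pi_\tau\le\partial^m\Pi\le C_m\Pi\log^{|m|}\Lambda .
\]
The kernels on the right of \eqref{eq:dyson} are at least $e^{-1}$ and have bounded derivatives in $k$. This proves the first bound. It survives folding, because the logarithmic factor is $W$-invariant in $v$.

From $p_k(u,v)\le Cw_k(v)\sum_\tau e^{-|v-\tau u|^2/2}$ we see that $\{|v_\alpha|\le t\}$ has mass at most $C(2+|u|)^Ct$. Together with \eqref{eq:second}, this bounds the $L^{2|m|}(p_k)$ norm of the logarithmic factor by $C_m\log(2+|u|)$. The second bound follows.
\end{proof}

In dimension one we denote the multiplicity by $\kappa$, the density by $q_\kappa$ and the kernel by $E_\kappa(uv)$. We put
\[
s_\kappa=\partial_\kappa\log q_\kappa,\qquad \iota_\kappa(u)=\int s_\kappa^2q_\kappa\diff v,
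\]
and define $\bar s_\kappa,\bar\iota_\kappa$ from $\bar q_\kappa$ in the same way. Let $\varphi$ be the standard normal density and
\[
\ell(u,v)=1+\big||v|-|u|\big|+\log^-|v|,\qquad b(u,v)=\br u^{-1}+1_{\{uv<0\}}.
\]
We write $g\lesssim h$ if $|g|\le C\ell^Ch$.

\begin{lemma}\label{lem:one}
The density $q_\kappa$ is bounded, and
\[
s_\kappa,\ \partial_\kappa s_\kappa\lesssim b,\qquad b^2q_\kappa\lesssim\br u^{-2}\varphi(|v|-|u|).
\]
In particular, $g\lesssim b$ implies $\int g^2q_\kappa\diff v\le C\br u^{-2}$. As $|u|\to\infty$,
\begin{equation}\label{eq:far}
\Big\|us_\kappa\sqrt{q_\kappa}-(v-u)\sqrt{\varphi(v-u)}-\frac{\operatorname{sgn}u}{\sqrt{2\kappa}}\sqrt{\varphi(v+u)}\Big\|\to0 .
\end{equation}
The same holds for $\bar q_\kappa$ without the last term in \eqref{eq:far}. Hence $u^2\iota_\kappa(u)\to1+\frac1{2\kappa}$ and $u^2\bar\iota_\kappa(u)\to1$.
\end{lemma}

\begin{proof}
We apply Watson's lemma to
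\[
E_\kappa(z)=\frac{\Gamma(\kappa+1/2)}{\sqrt\pi\,\Gamma(\kappa)}\int_{-1}^1e^{zt}(1-t)^{\kappa-1}(1+t)^\kappa\diff t .
\]
The expansion is locally uniform for complex $\kappa$, so it may be differentiated in $\kappa$. We obtain
\begin{equation}\label{eq:q}
q_\kappa(u,v)=\varphi(|v|-|u|)\Big(\frac{v^2}{\br{uv}}\Big)^\kappa\Big(\frac\kappa{2\br{uv}}\Big)^{1_{\{uv<0\}}}e^{\eta_\kappa(uv)},\qquad|\partial_\kappa^m\eta_\kappa(z)|\le\frac{C_m}{\br z}.
\end{equation}
On $\{uv>0\}$, the density $\bar q_\kappa$ has the same form with another $\eta_\kappa$. Next,
\[
\frac{v^2}{\br{uv}}\le C\big(1+\big||v|-|u|\big|\big)^2,\qquad\frac1{\br{uv}}\lesssim\frac1{\br u^2},\qquad\log\frac{v^2}{\br{uv}}\lesssim\frac1{\br u}.
\]
These are immediate if $|u|\ge1$ and $||v|-|u||\le|u|/2$. Otherwise they follow from $\br u\le2(1+||v|-|u||)$. This gives the bounds, and \eqref{eq:far} follows from \eqref{eq:q} by dominated convergence.
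\end{proof}

Finally we need a law of large numbers for functions which concentrate at the walls. For long observation intervals our standing assumption is
\begin{equation}\label{eq:H}
\Delta\to0,\qquad T\to\infty,\qquad\text{and }\log(1/\Delta)=o(T)\text{ if some }k_j=\tfrac12 .
\end{equation}
Let $\mu^\alpha(x)=\mu_k(x)|x_\alpha|^{-2k_\alpha}$ and $a_j=\sum_{\alpha\in R_j}\int_{\alpha^\perp}\mu^\alpha$.

\begin{lemma}\label{lem:lln}
Let $g:\R\to\R$ be bounded and measurable, with $u^2g(u)\to g_\infty$ as $|u|\to\infty$. Put $\Sigma_n(t)=N_j^{-1}\sum_{i\le t/\Delta}\sum_{\alpha\in R_j}g(U_{i,\alpha})$.
\begin{itemize}
\item[(i)] Under \eqref{eq:H}, $\Sigma_n(T)$ converges in $L^1$ to
\[
\frac{g_\infty|R_j|}{2k_j-1},\qquad\frac{g_\infty|R_j|}2,\qquad a_j\int g(u)|u|^{2k_j}\diff u
\]
for $k_j>1/2$, $k_j=1/2$ and $k_j<1/2$, respectively.
\item[(ii)] If $k_j<1/2$, the local time
\[
L^j_t=\lim_{\eta\downarrow0}\frac{2k_j+1}{2\eta^{2k_j+1}}\sum_{\alpha\in R_j}\int_0^t1_{\{|X_{s,\alpha}|\le\eta\}}\diff s
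\]
exists in $L^1$, has a continuous version and has mean $a_jt$. For fixed $T$ and $t\le T$ we have $\Sigma_n(t)\to T^{-1}L^j_t\int g(u)|u|^{2k_j}\diff u$ in $L^1$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: variances.} Decompose $f\in L^2(\mu_k)$ into eigenfunctions $f_m$ of degree $m$, and let $\|f\|_-^2=\sum_m\mu_k(f_m^2)/(1+m)$. Summing the exponential covariances gives, as in \cite{AC},
\begin{equation}\label{eq:var}
\begin{gathered}
\E\Big(\Delta\sum_{i=1}^nf(X_{(i-1)\Delta})-\int_0^Tf(X_t)\diff t\Big)^2\le CT\Delta\,\mu_k(f^2),\\
\operatorname{Var}\int_0^Tf(X_t)\diff t\le CT\|f\|_-^2 .
\end{gathered}
\end{equation}
The jump part of the Dirichlet form is nonnegative. Hence $\|f\|_-\le\sup_\psi\mu_k(f\psi)$, where $\psi$ runs over the polynomials with $\mu_k(\psi^2+|\nabla\psi|^2)\le1$.

\textbf{Step 2: means.} Fix $\alpha\in R_j$ and let $g_\eps(x)=g(x_\alpha/\eps)/\rho_j$. If $k_j>1/2$, then $g_\eps\to g_\infty x_\alpha^{-2}$ in $L^1(\mu_k)$. Integrating the divergence of $\mu_k\sum_{\alpha\in R_j}\alpha/x_\alpha$ and using \eqref{eq:cross}, we find
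\[
(2k_j-1)\sum_{\alpha\in R_j}\mu_k(x_\alpha^{-2})=|R_j| .
\]
Now (i) follows in this case by applying \eqref{eq:var} to bounded approximations of $x_\alpha^{-2}$. Letting $k_j\downarrow1/2$ in the last display shows that $a_j=|R_j|/2$ at $k_j=1/2$. For $k_j\le1/2$, we integrate first over the hyperplanes parallel to $\alpha^\perp$ and see that $\E\Sigma_n(T)$ has the limit stated in (i).

\textbf{Step 3: fluctuations for $k_j\le1/2$.} Let $0\le\chi\le1$ be smooth, with compact support disjoint from the walls $\beta^\perp$, $\beta\ne\alpha$. Then
\[
\limsup_{\eps\to0}\mu_k((1-\chi)|g_\eps|)\le C\int_{\alpha^\perp}(1-\chi)\mu^\alpha ,
\]
which can be made arbitrarily small. So it suffices to treat $\chi g_\eps$, for which $\mu_k(\chi^2g_\eps^2)\le C/\rho_j$.

For $\psi$ as in Step 1, let $\Psi(t)=\int_{\alpha^\perp}(\chi\psi\mu^\alpha)(y+t\alpha)\diff y$. This function is supported in a fixed interval and satisfies $\int\Psi'(t)^2|t|^{2k_j}\diff t\le C$. We have
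\[
|\Psi(t)-\Psi(t')|^2\le C\Big|\int_t^{t'}|s|^{-2k_j}\diff s\Big|,\qquad\mu_k(\chi g_\eps\psi)=\frac1{\rho_j}\int g(t/\eps)\Psi(t)|t|^{2k_j}\diff t .
\]
For $k_j=1/2$ this gives $\|\chi g_\eps\|_-^2\le C\log(1/\eps)$. For $k_j<1/2$, the last expression tends to $\Psi(0)\int g|u|^{2k_j}\diff u$ uniformly in $\psi$. Thus $\chi g_\eps$ converges, in the completion for $\|\cdot\|_-$, to $\int g|u|^{2k_j}\diff u$ times an element $f$ which does not depend on $g$. Now \eqref{eq:var} yields (i) and both limits in (ii).

It remains to prove continuity. The local time cut off by $\chi$ is nondecreasing. Its increments over intervals of length $h$ have second moment at most $C\sum_m\mu_k(f_m^2)\min(h^2,h/m)=o(h)$, so it has no jumps. The part which was cut off is nondecreasing with arbitrarily small mean. Hence $L^j$ is a uniform limit of continuous processes.
\end{proof}

\section{Martingale estimating functions based on Dunkl operators}

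For a vector field $f(u,v)\in\R^d$ we define
\begin{align*}
B_jf(u,v)&=\sum_{\beta\in R_j}\frac{\beta\cdot(f(u,v)-f(u,\sigma_\beta v))}{v_\beta},\\
A_kf(u,v)&=\operatorname{div}_vf(u,v)-(v-u)\cdot f(u,v)+\sum_{j=1}^rk_jB_jf(u,v).
\end{align*}
The first and last terms of $A_kf$ form the Dunkl divergence of $f$. Let $S_j=\partial_{k_j}\log p_k$ be the score.

\begin{theorem}\label{thm:stein}
Let $f(u,\cdot)$ be continuous, weakly differentiable and of polynomial growth, with $|\nabla_vf|\le C(1+|v|+\sum_\alpha\log^-|v_\alpha|)^C$. Then
\[
\int(A_kf)\,p_k\diff v=0,\qquad\int(B_jf)\,p_k\diff v=-\int(A_kf)\,S_j\,p_k\diff v .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:kernel},
\begin{equation}\label{eq:grad}
\nabla_vp_k(u,v)=(u-v)p_k(u,v)+\sum_\beta k_\beta\beta\,\frac{p_k(u,v)+p_k(u,\sigma_\beta v)}{v_\beta}.
\end{equation}
The singularities $|v_\beta|^{2k_\beta-1}$ are integrable. So $fp_k\in W^{1,1}(\R^d)$, and its divergence has integral zero. We insert \eqref{eq:grad} and substitute $v\mapsto\sigma_\beta v$ in the terms containing $p_k(u,\sigma_\beta v)$. This gives the first identity. The second is its derivative in $k_j$, and Lemma \ref{lem:rough} provides the domination.
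\end{proof}

Given fields $f_1,\dots,f_r$ for which the summands are integrable, we obtain for every $\Delta$ the martingale estimating function
\[
G_{n,j}(k)=\sum_{i=1}^nA_kf_j(U_i,V_i),\qquad j=1,\dots,r.
\]
It is affine in $k$, so its zero is
\begin{equation}\label{eq:est}
\widehat k_n=-\mathbf B_n^{-1}G_n(0),\qquad(\mathbf B_n)_{jl}=\sum_{i=1}^nB_lf_j(U_i,V_i).
\end{equation}
We set $\widehat k_n=0$ if $\mathbf B_n$ is singular.

For $d=1$, the field $f=u+v$ gives $A_kf=1+2k+u^2-v^2$ and hence the explicit estimator of \cite{HW}. More generally, induction on the degree shows that every polynomial in $v$ with conditional mean zero equals $A_kf$ for a polynomial field $f$, which may depend on $k$. So all estimating functions based on polynomial eigenfunctions are of this form.

We now look for the best field, starting with $d=1$. There we write
\[
BF=\frac{F(u,v)-F(u,-v)}v,\qquad A_\kappa F=\partial_vF-(v-u)F+\kappa BF.
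\]
We call $F$ admissible if it is continuous in $v$, continuously differentiable in $v\neq0$, and
\[
|F|\le C\big(1+\big||v|-|u|\big|\big)^C\br u^{-1},\qquad BF\lesssim\br u^{-1},\qquad\partial_vF\lesssim b .
\]
Then $A_\kappa F\lesssim b$. For $u\ge0$ and $v>0$ we define
\begin{align*}
H_\kappa(u,v)&=\frac1{q_\kappa(u,v)}\int_{-v}^v\partial_\kappa q_\kappa(u,y)\diff y,\\
F_\kappa(u,-v)&=\int_v^\infty e^{-(y^2-v^2)/2}\frac{E_\kappa(uv)}{E_\kappa(uy)}\Big(s_\kappa(u,-y)-\frac{\kappa H_\kappa(u,y)}y\Big)\diff y,\\
F_\kappa(u,v)&=H_\kappa(u,v)+\frac{E_\kappa(-uv)}{E_\kappa(uv)}F_\kappa(u,-v).
\end{align*}
We extend $F_\kappa$ to $v=0$ by continuity and to $u<0$ by $F_\kappa(u,v)=-F_\kappa(-u,-v)$.

\begin{theorem}\label{thm:F}
The function $F_\kappa$ is admissible, locally uniformly in $\kappa>0$, and $A_\kappa F_\kappa=s_\kappa$.
\end{theorem}

\begin{proof}
By symmetry let $u\ge0$. We drop $u$ and $\kappa$ from the notation. For $v>0$ put $K(v)=F(-v)$ and $\varrho(v)=E(-uv)/E(uv)=q(-v)/q(v)$.

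\textbf{Step 1: bounds.} Let $a=1+|v-u|$. By \eqref{eq:q}, we have $|\partial_\kappa q(y)|+|\partial_\kappa q(-y)|\lesssim q(y)/\br u$ for $y>0$. Also $q(y)\le Cq(v)e^{-(y-v)^2/4}$ whenever $0<y\le v\le u+1$ or $y\ge v>u+1$. For $v>u+1$ we use $\int_\R\partial_\kappa q\diff y=0$ to replace the integral in $H$ by minus the integral over $\{|y|>v\}$. In both cases we get
\[
|H(v)|\le Ca^C\br u^{-1}\min(1,v)(1+\log^-v)^C.
\]
So the bracket in the definition of $K$ is $\lesssim1$. Since $E(z)$ is comparable to $e^z\br z^{-\kappa}$ for $z\ge0$, the factor in front of the bracket is at most $Ce^{-\br u(y-v)/2}$. It follows that
\[
|K(v)|\le Ca^C\int_v^\infty e^{-\br u(y-v)/4}(1+\log^-y)^C\diff y\le Ca^C\br u^{-1},
\]
where for $v<1$ we used $\br u\le2a$. Further, $|1-\varrho(v)|\le C\min(1,uv)\le Cav$. Hence
\[
BF(\pm v)=\frac{H(v)-(1-\varrho(v))K(v)}v\lesssim\br u^{-1},
\]
and $F$ has the required bound. It is continuous at zero because $H(0+)=0$ and $\varrho(0)=1$.

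\textbf{Step 2: the equation.} By \eqref{eq:kernel}, $\partial_v\log E(uv)=u-\kappa(1-\varrho)/v$. Therefore
\[
K'=\Big(v+u-\kappa\frac{1-\varrho}v\Big)K+\frac{\kappa H}v-s(-v),
\]
which says that $AF(-v)=s(-v)$. By \eqref{eq:grad},
\[
(qAF)(v)+(qAF)(-v)=\partial_v\big[(qF)(v)-(qF)(-v)\big]=\partial_v(qH)=(qs)(v)+(qs)(-v).
\]
So $AF(v)=s(v)$ as well. Finally, $\partial_vF=s+(v-u)F-\kappa BF\lesssim b$.
\end{proof}

For a general root system we place one copy of this function at each wall. Fix a smooth even function $0\le\theta\le1$ which equals one on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Let $d_\alpha(u,v)$ be the distance from $v$ to $\{u,\sigma_\alpha u\}$, and put $\chi_\alpha=\theta(d_\alpha/M)$. For a preliminary value $\kappa\in(0,\infty)^r$ we choose
\begin{equation}\label{eq:field}
f_j(u,v)=\sum_{\alpha\in R_j}\chi_\alpha(u,v)\,F_{\kappa_j}(u_\alpha,v_\alpha)\,\alpha .
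\end{equation}
The cutoff prevents a jump in one root direction from being counted for another root. By Theorem \ref{thm:stein}, neither the cutoff nor a wrong $\kappa$ biases $G_n$.

\section{Reduction to dimension one}

Let $p^\alpha_k$ be the transition density of the root system $\{\pm\alpha\}$ in $\R^d$ with multiplicity $k_\alpha$. It is the product of $q_{k_\alpha}(u_\alpha,v_\alpha)$ and the Brownian transition density in $\alpha^\perp$. Let $p^0$ be the Brownian transition density in $\R^d$, and put
\[
\Xi_k=\sqrt{p_k}-\sqrt{p^0}-\sum_\alpha\big(\sqrt{p_k^\alpha}-\sqrt{p^0}\big).
\]
We define $\bar\Xi_k$ in the same way, with $p_k$ and $p^\alpha_k$ folded by their respective groups.

\begin{theorem}\label{thm:add}
Let $\mathcal K\subset(0,\infty)^r$ be a compact cube. There are $C,\delta>0$ such that for $|m|\le2$ and $\eps\le1$
\[
\sup_{\kappa\in\mathcal K}\E\|\partial_\kappa^m\Xi_\kappa(U,\cdot)\|^2\le C\eps^{2+\delta}.
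\]
Moreover, $\|\sqrt{p^\alpha_\kappa}-\sqrt{p^0}\|\le C/\br{u_\alpha}$. Both statements also hold for the folded densities.
\end{theorem}

\begin{proof}
If $|R_+|=1$, then $\Xi=0$ and only Steps 1 and 2 are needed. Let $D_1\le D_2$ be the two smallest of the numbers $|u_\alpha|$. We first prove
\begin{equation}\label{eq:Xi}
\|\Xi_\kappa(u,\cdot)\|^2\le C\min(D_1^{-3},D_2^{-2}).
\end{equation}
Since $\|\Xi\|$ is bounded, we may assume in each of the two bounds that the distance is large. We drop the index $\kappa$, and an index $t$ denotes a density at time $t$.

\textbf{Step 1: two formulas.} Let $f_t\ge0$, $0<t\le1$, be smooth in $(t,v)$ and supported in a fixed compact set. Suppose that $f_tw\diff v$ tends weakly to the point mass at $u$ as $t\to0$. Then
\begin{equation}\label{eq:duhamel}
\|\sqrt p-\sqrt{f_1w}\|^2\le\int|p-f_1w|\diff v\le\int_0^1\!\!\int|(\partial_t-\cL)f_t|\,w\diff v\diff t .
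\end{equation}
To see the second inequality, differentiate $\int f_t\,(e^{(1-t)\cL}\psi)\,w\diff v$ for a test function with $|\psi|\le1$, and use the symmetry of $\cL$. Folding contracts $L^1$, so the bound also holds for the folded densities.

Let $\alpha$ be a positive root or $0$, and let $\cL^\alpha$ be the generator belonging to $p^\alpha$. Put
\[
\omega=\prod_{\beta\ne\alpha}|v_\beta|^{\kappa_\beta},\qquad\lambda_\beta=\frac{\kappa_\beta}{2v_\beta^2},\qquad Q=\sum_{\beta\ne\alpha}\kappa_\beta\lambda_\beta .
\]
The function $\omega$ is $\sigma_\alpha$-invariant if $\alpha\neq0$ and $W$-invariant if $\alpha=0$. By \eqref{eq:cross}, $\cL^\alpha\omega=(Q-\sum_{\beta\ne\alpha}\lambda_\beta)\omega$. The product rule gives the usual Calogero--Moser conjugation
\begin{equation}\label{eq:conj}
\cL f=\omega^{-1}(\cL^\alpha-Q)(\omega f)+\sum_{\beta\ne\alpha}\lambda_\beta\,f\circ\sigma_\beta
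\end{equation}
for smooth $f$ supported away from the walls $\beta^\perp$, $\beta\ne\alpha$.

\textbf{Step 2: away from all walls.} Take $\alpha=0$ and $D=D_1$. With $g_t(v)=\theta(|v-u|/D)p_t^0(u,v)$ define
\[
f_t=\frac1{\omega(u)\omega}\Big[(1-tQ(u))g_t+t\sum_\beta\lambda_\beta(u)\,g_t\circ\sigma_\beta\Big].
\]
The balls of radius $D/2$ around the points of $Wu$ are disjoint. On them $\omega/\omega(u)$ is bounded, and $Q,\lambda_\beta$ are $O(D^{-2})$ with gradients $O(D^{-3})$. By \eqref{eq:conj},
\[
\omega(u)\omega\,(\partial_t-\cL)f_t=(Q-Q(u))g_t+\sum_\beta(\lambda_\beta(u)-\lambda_\beta)\,g_t\circ\sigma_\beta+e_t .
\]
The remainder $e_t$ consists of terms with two of the factors $Q,\lambda_\beta$ and of terms with derivatives of the cutoff. Its $L^1$ norm is $O(D^{-4})$. So the right side of \eqref{eq:duhamel} is $O(D^{-3})$.

We expand $(\omega/\omega(u))^{1/2}$ on each ball and obtain
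\[
\Big\|\sqrt p-\sqrt{p^0}-\sum_\beta z_\beta\Big\|^2\le CD_1^{-3},
\]
where
\[
z_\beta(v)=\frac{\kappa_\beta(v-u)_\beta}{2u_\beta}\sqrt{p^0(u,v)}+\sqrt{\lambda_\beta(u)p^0(u,\sigma_\beta v)} .
\]
For the root system $\{\pm\beta\}$ this reads $\|\sqrt{p^\beta}-\sqrt{p^0}-z_\beta\|^2\le C|u_\beta|^{-3}$. We conclude that $\|\Xi\|^2\le CD_1^{-3}$ and $\|\sqrt{p^\beta}-\sqrt{p^0}\|\le C/\br{u_\beta}$.

Folding turns $f_1w$ into $(1+O(D^{-2}))g_1\omega/\omega(u)$. So the folded case follows in the same way, without the second term of $z_\beta$.

\textbf{Step 3: the nearest wall.} Now let $|u_\alpha|=D_1$ and $D=D_2$. Put $\Gamma_t=p_t^\alpha(u,v)|v_\alpha|^{-2\kappa_\alpha}$, which is smooth and solves $\partial_t\Gamma_t=\cL^\alpha\Gamma_t$. Define
\[
\chi=1-\big(1-\theta(|v-u|/D)\big)\big(1-\theta(|v-\sigma_\alpha u|/D)\big),\qquad f_t=\frac{\chi\Gamma_t}{\omega(u)\omega}.
\]
Since $\chi$ is $\sigma_\alpha$-invariant, \eqref{eq:conj} gives
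\[
(\partial_t-\cL)f_t=\frac{Q\chi\Gamma_t-\Gamma_t\cL^\alpha\chi-\nabla\chi\cdot\nabla\Gamma_t}{\omega(u)\omega}-\sum_{\beta\ne\alpha}\lambda_\beta\,f_t\circ\sigma_\beta .
\]
On the support of $\chi$, the ratio $\omega/\omega(u)$ is bounded and $|v_\beta|\ge D/2$ for $\beta\ne\alpha$. Also $\cL^\alpha\chi=O(D^{-2})$, since $\chi$ is even in $v_\alpha$. Thus all terms except the one with $\nabla\Gamma_t$ are $O(D^{-2})$ in $L^1(w)$.

The Laplace representation of the kernel gives $\nabla\log\Gamma_t=(y-v)/t$ for some $y\in[u,\sigma_\alpha u]$. Hence
\[
|\nabla\chi\cdot\nabla\Gamma_t|\le Ct^{-1}\Gamma_t1_{\{|v-u|\ge D/4\}}.
\]
By \eqref{eq:second} and Chebyshev's inequality, this term also contributes $O(D^{-2})$. So $\|\sqrt p-\sqrt{f_1w}\|\le C/D$.

Next, $f_1w=\chi p^\alpha\omega/\omega(u)$ and $|(\chi\omega/\omega(u))^{1/2}-1|\le C|v-u|/D$. Using \eqref{eq:second} again, we get $\|\sqrt p-\sqrt{p^\alpha}\|\le C/D$. Since
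\begin{equation}\label{eq:split}
\sqrt p-\sqrt{p^\alpha}=\Xi+\sum_{\beta\ne\alpha}\big(\sqrt{p^\beta}-\sqrt{p^0}\big),
\end{equation}
Step 2 yields $\|\Xi\|\le C/D_2$. This proves \eqref{eq:Xi}.

A point within distance $D/2$ of $u$ can be separated from $u$ only by the wall $\alpha^\perp$. So on the support of $\chi$, folding by $W$ and folding by $\sigma_\alpha$ agree. Hence $f_1w$ folds to $\chi\bar p^\alpha\omega/\omega(u)$, and \eqref{eq:Xi} holds for $\bar\Xi$ too.

\textbf{Step 4: interpolation.} For small $\delta$,
\[
\min(D_1^{-3},D_2^{-2})\le D_1^{-3\delta}D_2^{-2+2\delta}\le(D_1D_2)^{-1-\delta/2}.
\]
So \eqref{eq:mom} gives the claim for $m=0$. We regard $\kappa\mapsto\Xi_\kappa$ as a function with values in the Hilbert space with squared norm $\E\|\cdot\|^2$. By Lemma \ref{lem:rough}, its $C^l(\mathcal K)$ norm is at most $C_lM^l$ for every $l$. The Landau--Kolmogorov inequality
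\[
\|\Xi\|_{C^2(\mathcal K)}\le C_l\|\Xi\|_{C^0(\mathcal K)}^{1-2/l}\|\Xi\|_{C^l(\mathcal K)}^{2/l}
\]
with large $l$ proves the claim for $|m|\le2$, with a smaller $\delta$. The same argument applies to $\bar\Xi$.
\end{proof}

Let $s^\alpha=s_{k_\alpha}(u_\alpha,v_\alpha)$. For $|m|=1$ the theorem says that
\begin{equation}\label{eq:score}
\E\Big\|S_j\sqrt{p_k}-\sum_{\alpha\in R_j}s^\alpha\sqrt{p_k^\alpha}\Big\|^2\le C\eps^{2+\delta}.
\end{equation}
The error is negligible compared with each $\rho_l$. This matters when different orbits have different rates.

\begin{corollary}\label{cor:info}
Let $\mathcal I_{jl}(u)=\int S_jS_lp_k\diff v$. Then
\[
\E\Big|\mathcal I_{jl}(U)-1_{\{j=l\}}\sum_{\alpha\in R_j}\iota_{k_j}(U_\alpha)\Big|=o(\sqrt{\rho_j\rho_l}).
\]
The same holds for the radial part with $\bar\iota$.
\end{corollary}

\begin{proof}
By \eqref{eq:score}, Lemma \ref{lem:one} and \eqref{eq:mom}, we may replace $\mathcal I_{jl}$ by the sum of
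\[
\int s^\alpha s^\beta\big(p_k^\alpha p_k^\beta\big)^{1/2}\diff v,\qquad\alpha\in R_j,\ \beta\in R_l .
\]
The terms with $\alpha=\beta$ are $\iota_{k_j}(u_\alpha)$. Let $\alpha\ne\beta$ and $u=x/\eps$ with $x$ off the walls. The points $u,\sigma_\alpha u,\sigma_\beta u$ move apart as $\eps\to0$. By \eqref{eq:far}, the integral divided by $\eps^2$ therefore tends to $\alpha\cdot\beta/(x_\alpha x_\beta)$. It is dominated by $C/|x_\alpha x_\beta|\in L^1(\mu_k)$. The limits add up to zero by \eqref{eq:cross}, so these terms contribute $o(\eps^2)$.
\end{proof}

The next lemma carries out the same reduction for the fields \eqref{eq:field}. One-dimensional functions, including $\ell$ and $b$, are evaluated at $(u_\alpha,v_\alpha)$.

\begin{lemma}\label{lem:transfer}
Fix $\alpha\in R_j$.
\begin{itemize}
\item[(i)] Let $g,\tilde g\lesssim b$ be functions of $(u,v)$, with $\tilde g=g$ on $\{d_\alpha\le M/4\}$ and $\tilde g=0$ on $\{d_\alpha>M/2\}$. Then $\E\|\tilde g\sqrt{p_k}-g\sqrt{p_k^\alpha}\|^2\le C\eps^{2+\delta}$.
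\item[(ii)] Let $F$ be admissible and $f=\chi_\alpha F\alpha$. Then
\[
\E\big\|(A_kf)\sqrt{p_k}-(A_{k_j}F)\sqrt{p_k^\alpha}\big\|^2\le C\eps^{2+\delta}.
\]
Moreover, $\E(B_lf(U,V))^2\le C\rho_j$ for all $l$, and $\E|B_lf(U,V)|\le CM^C\eps^2$ for $l\ne j$.
\end{itemize}
\end{lemma}

\begin{proof}
The unconditional density of $V_\alpha$ is bounded uniformly in $\eps$. Under $p_k$ this follows from stationarity, and under $p_k^\alpha$ from Lemma \ref{lem:one}. So the set $\{|v_\alpha|<\eps^{10}\}$ contributes $O(\eps^9)$ to the expectations below, and we may assume $\log^-|v_\alpha|\le10M$.

(i) The Gaussian tails of $p_k^\alpha$ give $\|(\tilde g-g)\sqrt{p_k^\alpha}\|^2\le Ce^{-cM^2}$. For $\tilde g(\sqrt{p_k}-\sqrt{p_k^\alpha})$ we use $|\tilde g|\le CM^Cb$ and the identity \eqref{eq:split}. The term with $\Xi$ is covered by Theorem \ref{thm:add}. For $\beta\ne\alpha$ we claim that
\[
\big\|\tilde g\big((p_k^\beta)^{1/2}-(p^0)^{1/2}\big)\big\|^2\le CM^C\br{u_\alpha}^{-2}\br{u_\beta}^{-2}+Ce^{-cM^2}.
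\]
Let $C'$ be a large constant. Where $u_\alpha v_\alpha\ge0$ or $|u_\alpha|\le C'M$, we have $b\le CM/\br{u_\alpha}$, and Theorem \ref{thm:add} applies. On the rest of the support of $\tilde g$ we have $|v-\sigma_\alpha u|\le M/2$ and $|u_\alpha|>C'M$. There the component of $v-u$ in $\beta^\perp$ has length at least $M$. This component is standard Gaussian under $p_k^\beta$ and under $p^0$, which proves the claim. Now (i) follows from \eqref{eq:mom}.

(ii) Let $c_\beta=\beta\cdot(f(u,v)-f(u,\sigma_\beta v))/v_\beta$. Since $\chi_\alpha$ is $\sigma_\alpha$-invariant,
\[
A_kf=\big[\chi_\alpha A_{k_j}F+F\partial_\alpha\chi_\alpha\big]+\sum_{\beta\ne\alpha}k_\beta c_\beta,\qquad B_lf=1_{\{l=j\}}\chi_\alpha BF+\sum_{\beta\in R_l\setminus\{\alpha\}}c_\beta .
\]
Part (i) applies to the bracket with $g=A_{k_j}F$, and to $\chi_\alpha BF$ with $g=BF$. By Lemma \ref{lem:one} and \eqref{eq:mom}, it remains to show for $\beta\neq\alpha$ that
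\begin{equation}\label{eq:cbeta}
\E c_\beta^2\le C\eps^{2+\delta},\qquad\E|c_\beta|\le CM^C\eps^2 .
\end{equation}

Let $D=\min_{\beta'\ne\alpha}|u_{\beta'}|$. If $c_\beta\ne0$, then $v$ or $\sigma_\beta v$ is within distance $M/2$ of $\{u,\sigma_\alpha u\}$. Hence $\br D\le CM\br{v_\beta}$. If $|v_\beta|\ge1$, we simply use $|f|\le CM^C/\br{u_\alpha}$.

If $|v_\beta|<1$, then $|c_\beta|$ is at most twice the mean of $|\nabla f|$ over the segment $[v,\sigma_\beta v]$. At a point $y$ of this segment in the support of $f$, we have $b(u_\alpha,y_\alpha)\le CMb(u_\alpha,v_\alpha)$. Indeed, if $y_\alpha$ and $v_\alpha$ differ in sign, then $|y_\alpha|\le2$ and so $|u_\alpha|\le2+M/2$. For $\eta\le1/2$, the fraction of the segment on which $|y_\alpha|<\eta|v_\alpha|$ is at most $4\eta$. So the mean of $(1+\log^-|y_\alpha|)^C$ is at most $C(1+\log^-|v_\alpha|)^C$.

In both cases we arrive at
\[
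|c_\beta|\le CM^C(1+\log^-|v_\alpha|)^C\,b(u_\alpha,v_\alpha)/\br D .
\]
By \eqref{eq:second}, $\mathrm P(U_\alpha V_\alpha<0\mid U)\le C\br{U_\alpha}^{-2}$. Together with \eqref{eq:mom} this gives \eqref{eq:cbeta}.
\end{proof}

\section{Local asymptotic normality and an efficient estimator}

Let $P_k^n$ be the law of the observations, $S=(S_1,\dots,S_r)$ and
\[
Z_n=N^{-1/2}\sum_{i=1}^nS(U_i,V_i).
\]
We define diagonal matrices $I$ and $\bar I$ by
\[
(I_j,\bar I_j)=\begin{cases}
\dfrac{|R_j|}{2k_j-1}\Big(1+\dfrac1{2k_j},\ 1\Big),&k_j>1/2,\\[3mm]
\big(|R_j|,\ |R_j|/2\big),&k_j=1/2,\\[1mm]
a_j\displaystyle\int\big(\iota_{k_j}(u),\ \bar\iota_{k_j}(u)\big)|u|^{2k_j}\diff u,&k_j<1/2 .
\end{cases}
\]
Folding does not increase information, so $\bar\iota\le\iota$. Lemma \ref{lem:one} then shows that $0<\bar I_j<I_j<\infty$.

\begin{theorem}\label{thm:lan}
Assume \eqref{eq:H}. For every $k\in(0,\infty)^r$ and $h\in\R^r$ we have under $P_k^n$
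\begin{equation}\label{eq:lan}
\log\frac{\diff P^n_{k+N^{-1/2}h}}{\diff P_k^n}=h\cdot Z_n-\frac12h\cdot Ih+o_P(1),
\end{equation}
and $Z_n\to\mathcal N(0,I)$ in distribution. The same holds for the observations of the radial part, with the radial score and $\bar I$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the central sequence.} By Corollary \ref{cor:info} and Lemma \ref{lem:lln},
\begin{equation}\label{eq:bracket}
N^{-1/2}\sum_i\mathcal I(U_i)\,N^{-1/2}\to I\quad\text{in }L^1 .
\end{equation}
For $a>0$ let $S_j^a=\sum_{\alpha\in R_j}\chi_\alpha s^\alpha1_{\{|s^\alpha|\le a\}}$, which is bounded by $a|R_j|$. Since $\int s_\kappa^4q_\kappa\diff v\le C\br u^{-2}$, we get from \eqref{eq:score} and Lemma \ref{lem:transfer}(i)
\[
\E(S_j-S_j^a)^2\le Ca^{-2}\rho_j+o(\rho_j).
\]
As $N_j\to\infty$, this implies the Lindeberg condition. The martingale central limit theorem \cite{HH} gives the convergence of $Z_n$. The radial score is $\E(S_j\mid U,\bar V)$, so it has the same decomposition into a bounded and a small part.

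\textbf{Step 2: the expansion.} We use Le Cam's argument for square roots of densities, cf. \cite{Sw}. Let $k_n=k+N^{-1/2}h$ and
\[
\xi_i=\sqrt{p_{k_n}/p_k}(U_i,V_i)-1,\qquad\zeta_i=\tfrac12h\cdot N^{-1/2}S(U_i,V_i).
\]
By Theorem \ref{thm:add} and Lemma \ref{lem:one}, $\E\|\partial_{\kappa_j}\partial_{\kappa_l}\sqrt{p_\kappa}\|^2\le C\rho_j$ uniformly for $\kappa$ near $k$. Taylor's formula yields
\[
\sum_i\E(\xi_i-\zeta_i)^2\le Cn\sum_{j,l}\frac{\rho_j}{N_jN_l}\to0 .
\]
Together with Step 1, this shows that $\max_i|\xi_i|\to0$ in probability, and that $\sum_i\xi_i^2$ and $\sum_i\E(\xi_i^2\mid U_i)$ both tend to $\frac14h\cdot Ih$. Since $\E(\xi_i\mid U_i)=-\frac12\E(\xi_i^2\mid U_i)$, we obtain
\[
\sum_i\xi_i=\tfrac12h\cdot Z_n-\tfrac18h\cdot Ih+o_P(1).
\]
The density of $X_0$ contributes $o_P(1)$ to the log-likelihood ratio. The remaining part is $2\sum_i\log(1+\xi_i)=2\sum_i\xi_i-\sum_i\xi_i^2+o_P(1)$, which gives \eqref{eq:lan}. The radial case is identical.
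\end{proof}

To compute \eqref{eq:field} we need a preliminary value, and a crude one is enough. With $\pi_j(x)=\prod_{\alpha\in R_j}x_\alpha$ let
\[
\widetilde k_{n,j}=\frac{|R_j|\sum_{i=0}^{n-1}\pi_j(X_{i\Delta})^2}{2\sum_{i=0}^{n-1}|\nabla\pi_j(X_{i\Delta})|^2}-\frac12 .
\]
Following Le Cam's discretisation \cite{LY}, we let $\kappa_{n,j}$ be the positive integer multiple of $T^{-1/4}$ nearest to $\widetilde k_{n,j}$.

\begin{theorem}\label{thm:eff}
Assume \eqref{eq:H}, and let $\widehat k_n$ be the estimator \eqref{eq:est} for the fields \eqref{eq:field} with $\kappa=\kappa_n$. For every root system and every $k\in(0,\infty)^r$ we have under $P_k^n$
\begin{itemize}
\item[(i)] $N^{-1/2}\mathbf B_nN^{-1/2}\to-I$ in probability and
\item[(ii)] $N^{1/2}(\widehat k_n-k)=I^{-1}Z_n+o_P(1)\to\mathcal N(0,I^{-1})$ in distribution.
\end{itemize}
In particular, $\widehat k_n$ is regular and attains the H\'ajek--Le Cam convolution bound.
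\end{theorem}

\begin{proof}
\textbf{Step 1: the preliminary value.} Integrating the divergence of $\mu_k\pi_j\nabla\pi_j$ and using \eqref{eq:cross}, we find
\[
(1+2k_j)\mu_k(|\nabla\pi_j|^2)=|R_j|\mu_k(\pi_j^2).
\]
So $\widetilde k_n-k=O_P(T^{-1/2})$ by \eqref{eq:var}. With probability tending to one, $\kappa_n$ is therefore one of at most $3^r$ deterministic points, all of which tend to $k$. It suffices to prove (i) and the expansion in (ii) for a deterministic sequence $\kappa\to k$.

\textbf{Step 2: the estimating function.} By Theorem \ref{thm:F} and Lemma \ref{lem:one},
\[
A_{k_j}F_{\kappa_j}-s_{k_j}=s_{\kappa_j}-s_{k_j}+(k_j-\kappa_j)BF_{\kappa_j}\lesssim|\kappa_j-k_j|\,b .
\]
Lemma \ref{lem:transfer}(ii) and \eqref{eq:score} now give
\begin{equation}\label{eq:close}
\E(A_kf_j-S_j)^2\le C|\kappa_j-k_j|^2\rho_j+C\eps^{2+\delta}=o(\rho_j).
\end{equation}
Both $A_kf_j$ and $S_j$ have conditional mean exactly zero. The errors of different steps are thus orthogonal, and $N^{-1/2}G_n(k)-Z_n\to0$ in $L^2$.

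\textbf{Step 3: the matrix.} We replace each summand of $(\mathbf B_n)_{jl}/\sqrt{N_jN_l}$ by its conditional mean. By Lemma \ref{lem:transfer}(ii), the error has second moment at most $Cn\rho_j/(N_jN_l)=C/N_l\to0$. By Theorem \ref{thm:stein} and \eqref{eq:close},
\[
\E(B_lf_j\mid U)=-\E(S_lA_kf_j\mid U)=-\mathcal I_{jl}(U)+o(\sqrt{\rho_j\rho_l})\quad\text{in }L^1 .
\]
So (i) follows from \eqref{eq:bracket}. Finally, $G_n(k)+\mathbf B_n(\widehat k_n-k)=0$ gives (ii).
\end{proof}

The estimator does not use the regime of $k$, and neither do its standard errors. In all cases the variables $|(\mathbf B_n)_{jj}|^{1/2}(\widehat k_{n,j}-k_j)$ are asymptotically independent and standard normal. By Theorem \ref{thm:lan}, rejecting finite activity $k_j\ge1/2$ for small values of $|(\mathbf B_n)_{jj}|^{1/2}(\widehat k_{n,j}-1/2)$ is a locally asymptotically most powerful test.

For $k_j\ge1/2$ the jumps carry the share $1/(2k_j+1)$ of the information, which is one half at the critical value. No regular estimator based on the radial part is efficient, whatever $k$ is. For $d=1$, the explicit estimator of \cite{HW} has variance $(k+\frac12)\coth(\Delta/2)/n\sim(2k+1)/T$. Its efficiency in the Dunkl model is thus $2k(2k-1)/(2k+1)^2$ for $k>1/2$, for instance $2/9$ at $k=1$, and zero for $k\le1/2$. Our estimator needs the jumps. For the radial part alone we have determined the bound, but we do not claim an efficient estimator in closed form.

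\section{Estimator on a bounded time interval}

Now let $T$ be fixed and $\Delta=T/n$. For $j\in J=\{j:k_j<1/2\}$ the quantity $N_j$ is of order $n^{1/2-k_j}$, so it still tends to infinity. We put
\[
I_j(T)=\frac{L_T^j}T\int\iota_{k_j}(u)|u|^{2k_j}\diff u,\qquad I(T)=\operatorname{diag}(I_j(T))_{j\in J}.
\]
The event $\{L_T^j>0\}$ has positive probability, since $\E L_T^j=a_jT$. To separate $k_j$ from the other multiplicities, we use only the diagonal of $\mathbf B_n$ and set
\[
\check k_{n,j}=-G_{n,j}(0)/(\mathbf B_n)_{jj}.
\]
We first compute this quotient with $F^0(u,v)=\theta(u)\arctan v$ in place of $F_{\kappa_j}$ in \eqref{eq:field}. We round the result to the nearest positive integer multiple $\kappa_j$ of $1/\log n$. Then we compute $\check k_{n,j}$ with $F_{\kappa_j}$. A quotient with denominator zero is set to zero.

\begin{theorem}\label{thm:bounded}
For every root system and every $k\in(0,\infty)^r$ the following holds.
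\begin{itemize}
\item[(i)] For $h$ supported in $J$, the expansion \eqref{eq:lan} holds with $I(T)$ in place of $I$. The vector $(Z_{n,j})_{j\in J}$ converges stably in law to $I(T)^{1/2}Z$, where $Z$ is standard normal and independent of $X$. The same holds for the radial part with $\bar\iota$.
\item[(ii)] For $j\in J$ we have on $\{L_T^j>0\}$
\[
\sqrt{N_j}\,(\check k_{n,j}-k_j)=Z_{n,j}/I_j(T)+o_P(1).
\]
On this event, $|(\mathbf B_n)_{jj}|^{1/2}(\check k_{n,j}-k_j)$ converges stably to $\mathcal N(0,1)$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1: mixed normality.} By Corollary \ref{cor:info} and Lemma \ref{lem:lln}(ii), the $J\times J$ block of \eqref{eq:bracket} converges to $I(T)$. The partial sums up to time $t$ converge in the same way to a continuous process. The Lindeberg condition and the expansion in the proof of Theorem \ref{thm:lan} used, apart from \eqref{eq:bracket}, only that $N_j\to\infty$. So they remain valid.

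Let $(\mathcal F_t)$ be the filtration of $X$. By \cite[Theorem IX.7.28]{JS}, these two properties imply stable convergence provided that
\[
\sum_{i=1}^n\big|\E\big(\zeta_i(\mathcal M_{i\Delta}-\mathcal M_{(i-1)\Delta})\mid\mathcal F_{(i-1)\Delta}\big)\big|\to0\quad\text{in probability}
\]
for every bounded martingale $\mathcal M$. The mean of this sum is at most $C(\E\mathcal M_T^2)^{1/2}$. By density in $L^2$, we may therefore assume that $\mathcal M_T$ is a polynomial in finitely many $X_t$. The semigroup and the generator preserve polynomials. Hence the predictable variation of $\mathcal M$ has a density in time whose second moment is bounded.

Let $O_\eta$ be the $\eta$-neighbourhood of the walls. By the Cauchy--Schwarz inequality, the terms with $X_{(i-1)\Delta}\in O_\eta$ have total mean at most $C\mu_k(O_\eta)^{1/4}$. For the other terms, Corollary \ref{cor:info} gives
\[
\sum_i\E\big(\zeta_i^2;\,X_{(i-1)\Delta}\notin O_\eta\big)\le C\sum_{j\in J}\frac{\eps^2}{\eta^2\rho_j}+o(1)\to0 .
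\]
Letting $n\to\infty$ and then $\eta\to0$ proves (i). The radial case is identical.

\textbf{Step 2: the estimator.} For any admissible $F$ and $l\ne j$, Lemma \ref{lem:transfer}(ii) gives $\E|(\mathbf B_n)_{jl}|\le CM^C=o(\sqrt{N_j})$. Hence
\begin{equation}\label{eq:diag}
G_{n,j}(0)+(\mathbf B_n)_{jj}k_j=G_{n,j}(k)+o_P(\sqrt{N_j}),\qquad\E G_{n,j}(k)^2\le CN_j .
\end{equation}
As before, the summands of $(\mathbf B_n)_{jj}/N_j$ may be replaced by their conditional means. By Theorem \ref{thm:stein}, Lemma \ref{lem:transfer}(ii) and \eqref{eq:score}, the conditional mean equals
\[
-\sum_{\alpha,\beta\in R_j}\int(A_{k_j}F)(U_\alpha,v_\alpha)\,s^\beta\,\big(p_k^\alpha p_k^\beta\big)^{1/2}\diff v
\]
up to $o(\rho_j)$ in $L^1$. The terms with $\alpha\ne\beta$ are bounded by $C/|U_\alpha U_\beta|$, whose mean is $O(\eps^2)=o(\rho_j)$. By Theorem \ref{thm:stein} in dimension one, the other terms are $g(U_\alpha)$ with $g=\int(BF)q_{k_j}\diff v$.

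For the admissible function $F^0$, the function $g$ is bounded, nonnegative, compactly supported and positive near zero. By Lemma \ref{lem:lln}(ii), $(\mathbf B_n)_{jj}/N_j$ tends to a positive multiple of $L_T^j$. So \eqref{eq:diag} shows that the first quotient has error $O_P(N_j^{-1/2})$ on $\{L_T^j>0\}$.

After rounding, it again suffices to treat deterministic $\kappa_j\to k_j$. Steps 2 and 3 of the proof of Theorem \ref{thm:eff} give
\[
G_{n,j}(k)/\sqrt{N_j}=Z_{n,j}+o_P(1),\qquad(\mathbf B_n)_{jj}/N_j\to-I_j(T).
\]
Together with \eqref{eq:diag} and (i), this proves (ii).
\end{proof}

Thus, once the process has spent local time at the walls of an orbit, a bounded piece of the sampled path determines the multiplicity of that orbit at the rate $n^{1/4-k_j/2}$. The estimator $\check k_{n,j}$ has the efficient expansion of the model in which all other multiplicities are known, although it uses none of them.

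\end{document}
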